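# Matching for teams with indivisible agents: the order of the subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the team market of Carlier and Ekeland, equilibrium prices may fail to exist when there are three or more categories of $n$ indivisible agents. We determine the worst-case order of the least total subsidy that restores equilibrium, for a fixed number of categories. One category and the quality space are unrestricted. In the other categories the types are bounded vectors, the two largest dimensions being $p\ge q$, and the costs are uniformly Lipschitz ($s=1$), or uniformly Lipschitz and semiconcave ($s=2$), in the type. If $p>s$, the order is $n^\alpha$ with
$$\alpha=\frac{1-s/p}{1-s/p+s/q}.$$
For $s=2$ this order is attained by a Wasserstein barycenter problem in dimension $p+q$. The order is $\sqrt{\log n}$ if $p=s=1$, and the subsidy is bounded if $p\le s=2$. The upper bounds use necklace splitting and vector balancing. The examples use a snowflake curve and a system of three permutations.

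# 1 Introduction

Take $N+1$ groups of $n$ people, to be arranged in $n$ teams with one person from each group. Each team produces a good of some quality, and the payments inside a team must add up to zero. One would like to post payments, depending only on the group and the quality, under which everybody is content with the quality assigned to her.

For $N=1$ this is always possible [21]. Carlier and Ekeland [6] showed that it is possible for every $N$ if an agent may be divided among several teams; see also Chiappori, McCann and Nesheim [7]. We ask how much of their theorem survives when people cannot be divided. Some agents must then be compensated for accepting a quality they would not have chosen, and we measure the failure by the least total compensation, which we call the *subsidy*. It equals $n$ times the difference between the Monge and Kantorovich values of a multi-marginal transport problem.

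The subsidy can be positive. Kaneko and Wooders [15] studied empty cores in such games, and obtained approximate cores for large populations with finitely many types. Friesecke [12] gave a small example in multi-marginal transport. The closest work to ours is that of Emami and Pass [10], who found an example with quadratic costs and three groups of three points in the plane, and proposed to quantify the error. For a related particle approximation with penalized marginals, Cances, Mérigot and Nenna [5] obtain rates from the quantization estimates of [18]. These rates involve a single dimension, that of the support of an optimal plan.

We show that the worst-case subsidy is governed by two dimensions. Leave one category unrestricted. Suppose that the others have bounded Euclidean types, the two largest dimensions being $p\ge q$, and that their costs are Lipschitz ($s=1$), or Lipschitz and semiconcave ($s=2$), in the type, uniformly in the quality. For fixed $N\ge2$ the worst-case subsidy has order
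$$
\rho(n):=\begin{cases}
n^{\alpha},\quad \alpha=\dfrac{1-s/p}{1-s/p+s/q}, & \text{if } p>s,\\[2mm]
\sqrt{\log (n+1)} & \text{if } p=s=1,\\[1mm]
1 & \text{if } p\le s=2.
\end{cases}\tag{1}
$$
Quantization in dimension $d$ suggests the exponent $1-s/d$. When $p>\max(q,s)$, the true exponent lies strictly between $1-s/q$ and $1-s/p$. For instance, two categories never need a subsidy. But with quadratic costs and types of dimensions four and three, a third category described by one real number can create a subsidy of order $n^{1/7}$, and no larger order is possible. Each of our examples is a fixed market in which only the population varies with $n$.

Several tools are borrowed. The passage from fractional to integral solutions by repeated halving is due to Lovász, Spencer and Vesztergombi [17], and rounding through vertices to Beck and Fiala [3]. Grandoni, Ravi, Singh and Zenklusen [13] used a topological splitting theorem to round matchings under a fixed number of side constraints. Our vector balancing lemma is a variant of an argument of Larsen [16]. The scalar example uses the permutations of Newman, Neiman and Nikolov [20] and a martingale that Franks [11] introduced to bound root-mean-square discrepancy; we need a bound on the mean absolute value. Three permutations were earlier connected with integrality gaps in [9].

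Section 2 describes the market and section 3 defines the subsidy. Section 4 reduces upper bounds to a colouring problem, which is solved in section 5. Section 6 contains the examples, and section 7 treats general multi-marginal costs. Four technical proofs are given in the appendix.

# 2 The model

## 2.1 Agents, teams and transfers

There are categories $j=0,\dots,N$, with $N\ge2$. As in [6], we call the agents of category $0$ consumers and the others producers. An agent of category $j$ and type $x\in X_j$ bears the cost $c_j(x,z)$ when her team produces the quality $z\in Z$.

A *population* $\mathcal P$ of size $n$ consists of a list of $n$ types in each $X_j$, repetitions being allowed. We write $\mu_j$ for the empirical probability measure of the $j$-th list, and $k\mathcal P$ for the population with $k$ copies of every agent. An *allocation* is a family of $n$ teams $(x_{0,t},\dots,x_{N,t},z_t)$ that uses every agent once. Its cost is $\sum_{t}\sum_j c_j(x_{j,t},z_t)$.

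Transfers are continuous functions $\varphi_j:Z\to\mathbb R$. They are *balanced* if $\sum_j\varphi_j=0$. The least net cost available to type $x$ is
$$\varphi_j^{c_j}(x):=\min_{z\in Z}\{c_j(x,z)-\varphi_j(z)\}.$$

## 2.2 Data and assumptions

A *market* consists of compact metric spaces $X_0,\dots,X_N,Z$ and continuous costs $c_0,\dots,c_N$. For the producers $j=1,\dots,N$ we assume that
$$X_j\subset\mathbb R^{d_j},\qquad p:=d_1\ \ge\ q:=d_2\ \ge\dots\ge d_N\ge1,$$
and that, for some constant $K$, one of the following holds for all of them:

- $(H_1)$: $|c_j(x,z)-c_j(x',z)|\le K|x-x'|$ for all $x,x',z$.
- $(H_2)$: for every $(x,z)$ there is a vector $g_j(x,z)$ of length at most $K$ such that, for all $x'\in X_j$,
$$c_j(x',z)\le c_j(x,z)+g_j(x,z)\cdot(x'-x)+K|x'-x|^2 .$$

Nothing more is assumed about $X_0$, $Z$ or $c_0$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend at most on $N$, $K$, the dimensions $d_j$ and the diameters of $X_1,\dots,X_N$.

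# 3 Approximate equilibria

Given an allocation and balanced transfers, the *regret* of the member of category $j$ in team $t$ is
$$c_j(x_{j,t},z_t)-\varphi_j(z_t)-\varphi_j^{c_j}(x_{j,t})\ \ge 0 .$$
This is the extra payment that makes her willing to stay. When all regrets vanish we have a matching equilibrium in the sense of [6] in which nobody is divided.

**Definition 1** *The subsidy $G(\mathcal P)$ is the least sum of regrets, over all allocations and all balanced transfers.*

Let $I(\mathcal P)$ be the least cost of an allocation. Write $W_{c_j}$ for the optimal transport cost associated with $c_j$. The duality theorem of Carlier and Ekeland [6] states that
$$D(\mathcal P):=n\min_{\nu}\sum_{j=0}^NW_{c_j}(\mu_j,\nu)=n\max_{\varphi}\sum_{j=0}^N\int\varphi_j^{c_j}\,d\mu_j ,\tag{2}$$
where $\nu$ runs over probability measures on $Z$ and $\varphi$ over balanced transfers. Define also the *team cost*
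$$\bar c(x_0,\dots,x_N):=\min_{z\in Z}\sum_{j=0}^Nc_j(x_j,z).$$

**Proposition 1** *We have $G(\mathcal P)=I(\mathcal P)-D(\mathcal P)$. Moreover $D(\mathcal P)\le I(k\mathcal P)/k$ for every $k$, and*
$$D(\mathcal P)=\lim_{k\to\infty}\frac{I(k\mathcal P)}k=n\min_\gamma\int\bar c\,d\gamma ,$$
*where $\gamma$ runs over the couplings of $\mu_0,\dots,\mu_N$.*

**Proof.** By balance, the sum of regrets is the cost of the allocation minus $n\sum_j\int\varphi_j^{c_j}d\mu_j$. The first claim follows from (2). An allocation for $k\mathcal P$ defines a measure $\nu$ and couplings of each $\mu_j$ with $\nu$, which gives the second.

Given $\gamma$, form $\lfloor kn\gamma(\{x\})\rfloor$ teams of each composition $x$. The number of agents left over is bounded independently of $k$, so $\limsup_k I(k\mathcal P)/k\le n\int\bar c\,d\gamma$. Finally, gluing optimal couplings along an optimal $\nu$ gives a $\gamma$ with $n\int\bar c\,d\gamma\le D(\mathcal P)$. $\square$

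Thus $G$ depends on the costs only through $\bar c$. It is unchanged if a function $\sum_jf_j(x_j)$ is added to $\bar c$.

# 4 A related colouring problem

## 4.1 The cost of an exchange

Two teams may exchange their members of category $j$ and keep their qualities. The cost of doing so is controlled by a point of $\mathbb R^{d_j}$, however large $Z$ may be. For $s=2$ this is the change of variables of Minty [19].

**Lemma 1** *Assume $(H_s)$. For $j\ge1$ there is a map $m_j:X_j\times Z\to[0,1)^{d_j}$ such that*
$$c_j(x',z)+c_j(x,z')-c_j(x,z)-c_j(x',z')\le C\,|m_j(x,z)-m_j(x',z')|^s .$$

**Proof.** It suffices to find a bounded map, and then to translate and rescale it. For $s=1$ take $m_j=x$. For $s=2$ put $h=2Kx-g_j(x,z)$ and $h'=2Kx'-g_j(x',z')$. By $(H_2)$ the left side is at most
$$(h-h')\cdot(x-x')\le\tfrac14\,|(h+x)-(h'+x')|^2 ,$$
so we may take $m_j=h+x$. $\square$

## 4.2 Halving an allocation

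Let $T$ be the set of $2n$ teams of an optimal allocation for $2\mathcal P$, and write $m_j(t)=m_j(x_{j,t},z_t)$. The two copies of an agent of category $j$ lie in two different teams. This defines a perfect matching $\tau_j$ of $T$.

A colouring $\chi:T\to\{\pm1\}$ *splits* a matching if the two elements of every pair have opposite colours. A colouring that splits every $\tau_j$ cuts our allocation into two allocations for $\mathcal P$. We shall split $\tau_0$ exactly and repair the other categories by exchanges.

For $\chi:T\to\{-1,0,1\}$ with sum zero and $m:T\to\mathbb R^d$, put
$$W(\chi,m):=\min_\pi\sum_{t:\,\chi(t)=1}|m(t)-m(\pi(t))|^s ,$$
where $\pi$ runs over the bijections from $\{\chi=1\}$ to $\{\chi=-1\}$. Choose a representative $t$ in each pair $\{t,t'\}$ of $\tau_1$. For any real function $\chi$ on $T$, define
$$\tilde\chi(t):=\tfrac12(\chi(t)+\chi(t')),\qquad\tilde\chi(t'):=0 .$$

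**Lemma 2** *If $\chi$ splits $\tau_0$, then*
$$2I(\mathcal P)-I(2\mathcal P)\le C\min\{W(\chi,m_1),W(\tilde\chi,m_1)\}+C\sum_{j=2}^NW(\chi,m_j).$$

**Proof.** The qualities stay fixed, so the categories can be repaired separately. Fix $j\ge1$ and view an optimal $\pi$ for $W(\chi,m_j)$ as a perfect matching. The union of $\pi$ and $\tau_j$ consists of even cycles, so some colouring $\chi'$ splits both. On each pair of $\pi$ we have $\chi'=\chi$ or $\chi'=-\chi$. Exchange the members of category $j$ in the pairs of the second kind. The member who was in team $t$ is now in a team of $\chi$-colour $\chi'(t)$, so the two copies of each agent are separated. By Lemma 1 the cost rises by at most $CW(\chi,m_j)$.

For $j=1$ there is a second method. The support of $\tilde\chi$ consists of the representatives of the monochromatic pairs of $\tau_1$. Exchanging along an optimal bijection for $W(\tilde\chi,m_1)$ moves exactly one copy from each such pair to the other colour.

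After the repairs, each colour class is an allocation for $\mathcal P$. $\square$

# 5 Upper bounds on the subsidy

**Theorem 1** *Assume $(H_s)$ with $s\in\{1,2\}$, and let $\rho$ be given by (1). Every population of size $n$ satisfies $G(\mathcal P)\le C\rho(n)$.*

It is enough to prove, for every population of every size $n$, that
$$2I(\mathcal P)-I(2\mathcal P)\le C\rho(n).\tag{3}$$
Indeed, Proposition 1 and the inequality $\alpha<1$ then give
$$G(\mathcal P)=\sum_{k\ge0}\frac{2I(2^k\mathcal P)-I(2^{k+1}\mathcal P)}{2^{k+1}}\le C\sum_{k\ge0}2^{-k}\rho(2^kn)\le C\rho(n).$$
We write $\chi(S)=\sum_{t\in S}\chi(t)$, and call a coordinate of a point of $[-1,1]^n$ *fractional* if it differs from $\pm1$. We shall use the fact that a vertex of the section of a cube by $r$ linear equations has at most $r$ fractional coordinates.

## 5.1 The case $p>s$

The Hobby–Rice theorem [14] says that, given $r$ integrable functions on an interval, there is a $\pm1$-valued step function with at most $r$ sign changes that is orthogonal to all of them.

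The union of $\tau_0$ and $\tau_1$ consists of alternating cycles. List $T$ as $t_1,t_1',\dots,t_n,t_n'$ by running through these cycles one after another, with $\{t_i,t_i'\}\in\tau_0$. Each pair of $\tau_1$ is then either of the form $\{t_i',t_{i+1}\}$, or joins the last and first elements of a cycle. For $\varepsilon\in[-1,1]^n$ put
$$\chi_\varepsilon(t_i)=\varepsilon_i,\qquad\chi_\varepsilon(t_i')=-\varepsilon_i,$$
and set $\chi^1_\varepsilon=\tilde\chi_\varepsilon$ and $\chi^j_\varepsilon=\chi_\varepsilon$ for $j\ge2$.

The *equations of level $\ell$* are
$$\chi^j_\varepsilon(m_j^{-1}(Q))=0,$$
for $1\le j\le N$ and all dyadic cubes $Q\subset[0,1)^{d_j}$ of side $2^{-\lfloor\ell/d_j\rfloor}$. They are linear in $\varepsilon$, there are at most $N2^\ell$ of them, and they follow from the equations of level $\ell+1$.

Fix $k\ge0$ and put $M=2^k$. View the coefficients of each equation of level $k$ as a step function on $[0,n]$. Let $\sigma$ be given by the Hobby–Rice theorem and put $\varepsilon^k_i=\int_{i-1}^i\sigma$. Then $\varepsilon^k$ satisfies the equations of level $k$ and has at most $NM$ fractional coordinates.

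For $\ell=k-1,\dots,0$, freeze the coordinates of $\varepsilon^{\ell+1}$ that equal $\pm1$, and let $\varepsilon^\ell$ be a vertex of the section of the remaining cube by the equations of level $\ell$. Finally round the fractional coordinates of $\varepsilon^0$ arbitrarily, to obtain $\varepsilon\in\{\pm1\}^n$. The colouring $\chi_\varepsilon$ splits $\tau_0$ and has two further properties.

First, $\varepsilon$ differs from $\varepsilon^\ell$ in at most $N2^\ell$ coordinates. Taking $\ell=id_j$, we get
$$\sum_{Q\text{ of side }2^{-i}}|\chi^j_\varepsilon(m_j^{-1}(Q))|\le4N2^{id_j}\qquad(0\le i\le k/d_j).\tag{4}$$

Second, $\varepsilon_i\ne\varepsilon_{i+1}$ only if $\sigma$ changes sign in $(i-1,i+1)$, which happens for at most $2NM$ indices. A pair $\{t_i',t_{i+1}\}$ is monochromatic only for these indices. The closing pair of a cycle is monochromatic only if such an index occurs inside that cycle. Hence $\chi^1_\varepsilon$ has at most $4NM$ nonzero values.

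Now match the positive and negative points of $\chi^j_\varepsilon$ greedily. Form as many pairs as possible inside the cubes of side $2^{-\lfloor k/d_j\rfloor}$, then inside their parents, and so on. The number of points left after the cubes of side $2^{-i}$ have been treated is the left side of (4). With $n_1=2NM$ and $n_j=n$ for $j\ge2$, we obtain
$$W(\chi^j_\varepsilon,m_j)\le Cn_jM^{-s/d_j}+C\sum_{1\le i\le k/d_j}(2^{id_j})^{1-s/d_j}\le Cn_jM^{-s/d_j}+CM^{1-s/p}.$$
The last step uses $d_j\le p$ and $p>s$. Lemma 2 gives
$$2I(\mathcal P)-I(2\mathcal P)\le C\big(M^{1-s/p}+nM^{-s/q}\big).$$
Choosing $M$ within a factor of two of $n^{1/(1-s/p+s/q)}$ proves (3).

## 5.2 The case $p\le s$

For vectors $(v_t)_{t\in T}$ in a real Hilbert space, define their *widths*
$$\delta(k):=\min_{\dim V\le k}\ \max_{t\in T}\ \operatorname{dist}(v_t,V)^2,$$
where $V$ runs over linear subspaces. The next two statements are proved in the appendix.

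**Lemma 3** *There is a colouring $\chi$ that splits $\tau_0$ and satisfies*
$$\Big\|\sum_t\chi(t)v_t\Big\|^2\le C\sum_{k=0}^n\delta(k).$$

**Proposition 2** *Let $s=2$ and $m:T\to[0,1)^2$. There are vectors $(v_t)_{t\in T}$ with $\sum_{k\ge0}\delta(k)\le C$ such that every colouring $\chi$ with sum zero satisfies*
$$W(\chi,m)\le C+C\Big\|\sum_t\chi(t)v_t\Big\|^2 .$$

Suppose first that $p=s=1$. Take
$$v_t=\big(\mathbf 1_{[m_j(t),1)}\big)_{1\le j\le N}\in L^2(0,1)^N .$$
Approximation by step functions on equal intervals gives $\delta(k)\le C/(k+1)$. On the line, the transport cost for the distance is the $L^1$ distance between distribution functions [22]. For the colouring of Lemma 3 we therefore have
$$W(\chi,m_j)=\Big\|\sum_t\chi(t)\mathbf 1_{[m_j(t),1)}\Big\|_{L^1}\le\Big\|\sum_t\chi(t)v_t\Big\|\le C\sqrt{\log(n+1)} .$$

Suppose next that $p\le s=2$. Regard each $m_j$ as a map into $[0,1)^2$, apply Proposition 2 to it, and take the direct sum of the $N$ families of vectors. If $\delta_j$ denotes the widths of the $j$-th family, the direct sum satisfies $\delta(k)\le\sum_j\delta_j(\lfloor k/N\rfloor)$, so $\sum_k\delta(k)\le C$. The colouring of Lemma 3 then has $W(\chi,m_j)\le C$ for all $j\ge1$.

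In both cases Lemma 2 gives (3). This completes the proof of Theorem 1. $\square$

# 6 Examples

**Theorem 2** *Let $N\ge2$, $s\in\{1,2\}$ and $d_1\ge\dots\ge d_N\ge1$. There is a market satisfying $(H_s)$ which has, for every sufficiently large $n$, a population of size $n$ with $G(\mathcal P)\ge c\rho(n)$.*

*If $p>s=2$, one can take all the costs to be the squared distance in a Euclidean space of dimension $p+q$, with $Z$ a ball containing all the types and with $X_j$ in a subspace of dimension $d_j$ for $j\ge1$.*

In the last case, (2) is the barycenter problem of [1]. We treat $p>s$ in paragraphs 6.1 to 6.3, and the other cases in 6.4 and 6.5.

## 6.1 A market made of districts

In each district, consumers and producers of category 1 will alternate around a long cycle, which can be paired off in two ways. Category 2 will be suited to an equal mixture of the two pairings. The geometry must make it expensive to use one pairing on part of the cycle and the other on the rest.

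**Lemma 4** *Let $s\in\{1,2\}$, $k\ge1$ and $L=4\cdot5^{sk}$. There are distinct points $y_i\in\mathbb Z^{s+1}$, $i\in\mathbb Z/L\mathbb Z$, forming a set of diameter at most $CL^{1/s}$, such that*
$$|y_{i+1}-y_i|=1,\qquad|y_i-y_{i'}|^s\ge c\operatorname{dist}(i,i').$$
*Here $\operatorname{dist}$ is the cyclic distance.*

For $s=2$ this is a discrete snowflake curve of the kind constructed by Assouad [2]. A direct construction is given in the appendix.

Let $e$ and $f$ be the first basis vectors of $\mathbb R^p$ and $\mathbb R^q$, and denote coordinates by upper indices. On $\mathbb R^p\times\mathbb R^q$ consider the norm given by
$$\|(y,w)\|^2:=|y|^2+|w|^2-y^1w^1=\Big(y^1-\frac{w^1}2\Big)^2+\frac34(w^1)^2+\sum_{i\ge2}(y^i)^2+\sum_{i\ge2}(w^i)^2 .\tag{5}$$
Consumers have types $(a,b)\in\mathbb R^p\times\mathbb R^q$, and categories 1 and 2 have types $y\in\mathbb R^p$ and $w\in\mathbb R^q$. For the moment we work with the team cost
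$$\|(y,w)-(a,b)\|^s ,\tag{6}$$
in which the other categories play no part.

Since $p\ge s+1$, the cycle of Lemma 4 fits in $\mathbb Z^p$. After a symmetry of the lattice, at least $L/6$ of its steps $y_{i+1}-y_i$ equal $e$. Put $F=\lfloor L/12\rfloor$ and mark $2F$ of these steps. A *district* consists of the following agents:

- one consumer for each $i$, with $a=(y_i+y_{i+1})/2$, and with $b=0$ if step $i$ is marked and $b=3f$ otherwise;
- one producer of category 1 at each $y_i$;
- in category 2, $F$ producers at $-f$, $F$ at $f$, and $L-2F$ at $3f$.

Take $M$ translates of this district by vectors $(A_g,B_g)\in\mathbb Z^p\times8\mathbb Z^q$, $1\le g\le M$, and reserve one more such vector for $g=M+1$. Choose the $B_g$ distinct, and the $A_g$ so that the translated polygons are at mutual distance at least $L^{1/s}$. Using cubic grids, we can keep all types within distance
$$\lambda:=C\max\{M^{1/p}L^{1/s},\,M^{1/q}\}\tag{7}$$
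of the origin. To reach a given size $n\ge ML$, add $n-ML$ agents to each category, of types $y^*=A_{M+1}+y_0$ and $w^*=B_{M+1}+f$ for the producers and $(y^*,w^*)$ for the consumers. Call this population $\mathcal P$.

## 6.2 Every district needs a subsidy

**Proposition 3** *For the team cost (6) we have $G(\mathcal P)\ge cML$.*

**Proof.** All producers have integer types, and $w^1$ is always odd. From (5) we read off the best partners of a consumer, in the coordinates of her own district:

- For a marked consumer $i$, the least value of $\|(y,w)-(a,b)\|^2$ is $3/4$. It is attained exactly at $(y_{i+1},f)$ and $(y_i,-f)$, and all other values are at least $7/4$.
- For an unmarked consumer $i$, the least value is $1/4$. It is attained exactly at $(y_{i+1},3f)$ and $(y_i,3f)$, and all other values are at least $5/4$.

Call the *excess* of a consumer the cost of her team minus its least possible value. A consumer of a district who does not get one of her two best pairs has excess at least
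$$c\,(1+|y-a|^s).\tag{8}$$

In $2\mathcal P$, give the two copies of each such consumer her two best pairs, and put the added agents together. This uses every producer exactly twice and has no excess. By Proposition 1, $G(\mathcal P)$ is at least the least total excess of an allocation for $\mathcal P$.

Fix an allocation and a district. We show that the consumers of the district have total excess at least $cL$. If one of them takes her partner of category 1 outside the district, this follows from (8). Otherwise they are matched bijectively with the $y_i$.

On the circle $\mathbb R/L\mathbb Z$, place $y_i$ at $i$ and consumer $i$ at $i+\frac12$. Draw a shortest oriented arc from each consumer to her partner of category 1. Call consumer $i$ *forward* if this partner is $y_{i+1}$ and *backward* if it is $y_i$. Call all other arcs *long*, and let $\Lambda$ be their total length. For a long arc we have $|y-a|\ge|y-y_i|/2$. By (8) and Lemma 4, the consumers with long arcs have total excess at least $c\Lambda$.

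Count with signs the arcs passing over a point of the circle. This number rises by one at each consumer and falls by one at each producer. So it equals a single integer $\Phi$ on all the intervals $(i+\frac12,i+1)$, and $\Phi-1$ on all the intervals $(i,i+\frac12)$.

Suppose that $\Phi\ge1$. If consumer $i$ is not forward, then $(i+\frac12,i+1)$ is covered by a long arc. Hence all but at most $2\Lambda$ consumers are forward, and in particular at least $2F-2\Lambda$ marked consumers are forward. The whole population contains only $F$ producers of the type $f$ that these consumers need. The excess of the district is therefore at least
$$c\Lambda+c\,(F-2\Lambda)_+\ge cF/2 .$$
If $\Phi\le0$, the same argument applies to the intervals $(i,i+\frac12)$, the backward consumers and the type $-f$. Since $F\ge L/24$, the proposition follows. $\square$

## 6.3 Scaling and choice of the costs

Given a large $n$, put $M_0=n^{1/(1-s/p+s/q)}$, so that $n/M_0=M_0^{s/q-s/p}\ge1$. Choose $L$ of the form allowed in Lemma 4 with $n/M_0\le L\le100\,n/M_0$, and let $M=\lfloor n/L\rfloor$. Then $ML\ge n/2$, and (7) gives $\lambda\le CM_0^{1/q}$.

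Divide all types by $\lambda$. The producers' types now lie in the closed unit balls $X_1\subset\mathbb R^p$ and $X_2\subset\mathbb R^q$, and the consumers' types lie in $X_1\times X_2$. By homogeneity,
$$G(\mathcal P)\ge cML\lambda^{-s}\ge c\,nM_0^{-s/q}=c\,n^\alpha .$$

It remains to obtain (6) from a market. For $j\ge3$ let $X_j$ be the unit ball of $\mathbb R^{d_j}$, with all agents at the origin.

If $s=1$, take $X_0=Z=X_1\times X_2$. For $z=(z',z'')$ put
$$c_0(x_0,z)=\|z-x_0\|,\qquad c_1(y,z)=|y-z'|,\qquad c_2(w,z)=|w-z''|,$$
and $c_j=0$ for $j\ge3$. The triangle inequality shows that $\bar c$ equals (6).

If $s=2$, let $E$ be the space $\mathbb R^p\times\mathbb R^q$ with the Euclidean norm
$$|(y,w)|_E^2=|y|^2+|w|^2+y^1w^1 .$$
Place $X_1$ and $X_2$ in its two factors and the other producers' balls in any subspaces, all isometrically. Let $J$ be the linear map such that $\langle J\theta,v\rangle_E$ is the inner product of $\theta$ and $v$ associated with (5). Give the consumer $\theta=(a,b)$ the type $x_0=J\theta$, so that $X_0=J(X_1\times X_2)$. Let $Z$ be a ball of $E$ containing all the $X_j$, and let $c_j(x,z)=|x-z|_E^2$ for every $j$.

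The best quality for a team is the mean of its types. With $v=(y,w)$ we get
$$(N+1)\,\bar c=(N+1)\sum_j|x_j|_E^2-|J\theta+v|_E^2 .$$
Up to functions of one type alone, both this expression and (6) equal $-2\langle J\theta,v\rangle_E-y^1w^1$. The subsidy is thus the one computed above, divided by $N+1$. This proves Theorem 2 for $p>s$.

## 6.4 Scalar types and Lipschitz costs

Let $p=s=1$. For a finite or infinite word $t$ with letters in $\mathbb Z_3=\mathbb Z/3\mathbb Z$, and for $j=0,1,2$, put
$$\xi_j(t)=\sum_i3^{-i}\,[t_i+j],$$
where $[\,\cdot\,]$ is the residue in $\{0,1,2\}$. Let $Z\subset\mathbb R^3$ consist of $(2,2,2)$ and of the points $(\xi_0(t),\xi_1(t),\xi_2(t))$ for infinite words $t$. These points form the support of a fractal transport plan considered in [8]. Take $X_j=[0,2]$ for all $j$, with $c_j(x,z)=|x-z_j|$ for $j\le2$ and $c_j=0$ otherwise.

On words of length $k$, each map $r_j=3^k\xi_j$ is a bijection onto $\{0,\dots,3^k-1\}$. We write $\mathbb E$ for the average over these words. The following lemma is proved in the appendix.

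**Lemma 5** *Let $\chi$ assign an odd integer to every word of length $k$, and put $P_j(t)=\sum_{r_j(t')\le r_j(t)}\chi(t')$. Then $\sum_{j=0}^2\mathbb E|P_j|\ge c\sqrt k$.*

Choose $k$ with $3^k\le n<3^{k+1}$. In each category, put one agent at $2i\cdot3^{-k}$ for $0\le i\le(3^k-1)/2$, and all the others at $2$.

For $2\mathcal P$, form one team for each word $t$ of length $k$, with a quality whose word extends $t$. In category $j$, give it a copy of the agent at $2\lfloor r_j(t)/2\rfloor3^{-k}$. All remaining agents take the quality $(2,2,2)$. The cost is at most $4$ in each of the first three categories, so $D(\mathcal P)\le6$.

Now take any allocation for $\mathcal P$. For each team with quality other than $(2,2,2)$, choose a word representing the quality and truncate it to length $k$. Using the truncated coordinates changes the total cost by at most $3n3^{-k}<9$. Let $\nu(t)$ be the number of teams with truncated word $t$, and put $\chi(t)=2\nu(t)-1$.

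Let $r=r_j(t)$ and $r3^{-k}\le u<(r+1)3^{-k}$. The number of teams whose $j$-th coordinate is at most $u$ is $(P_j(t)+r+1)/2$. The number of agents of category $j$ whose type is at most $u$ is $\lfloor r/2\rfloor+1$. The formula for transport on the line shows that category $j$ costs at least $(\mathbb E|P_j|-1)/2$. By Lemma 5,
$$G(\mathcal P)\ge c\sqrt k-17,$$
which is at least $c\sqrt{\log(n+1)}$ for large $n$.

## 6.5 The bounded case

Let $p\le s=2$. Take each $X_j$ to be a segment $[0,2]$, and
$$Z=\{(0,0,0),(0,1,1),(1,0,1),(1,1,0),(2,2,2)\}.$$
Put $c_j(x,z)=(x-z_j)^2$ for $j\le2$ and $c_j=0$ otherwise. Let each category have one agent at $0$, one at $1$ and $n-2$ at $2$.

Using each of the first four qualities once, we see that $I(2\mathcal P)=0$. An allocation of zero cost for $\mathcal P$ would need two of these four qualities that differ in every coordinate, and there are none. Hence $G(\mathcal P)\ge1$. This completes the proof of Theorem 2. $\square$

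# 7 Extension to general multi-marginal costs

Since Theorem 1 puts no restriction on $Z$ and $c_0$, it also covers costs that are not given in team form. Let the $X_j$ be as in paragraph 2.2, and write $x=(x_1,\dots,x_N)$.

**Corollary 1** *Let $\kappa(x_0,x)$ be continuous and satisfy $(H_s)$ in the joint variable $x$, with $x_0$ in place of $z$. For empirical marginals of $n$ points each, the least cost of a plan given by permutations exceeds the Kantorovich value by at most $C\rho(n)/n$.*

**Proof.** It suffices to find a market satisfying $(H_s)$ with $\bar c=\kappa$. For $s=1$ take $Z=X_1\times\dots\times X_N$, $c_0=\kappa(x_0,z)$ and $c_j=K|x_j-z_j|$.

For $s=2$, translate each $X_j$, $j\ge1$, so that it contains the origin. Let $Z$ be a large ball of $\mathbb R^{d_1+\dots+d_N}$, and put
$$c_j(x_j,z)=K|x_j|^2+z_j\cdot x_j,\qquad c_0(x_0,z)=\max_{x'}\{\kappa(x_0,x')-K|x'|^2-z\cdot x'\}.$$
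Then $\sum_{j\ge0}c_j\ge\kappa$. Equality holds at $z=g-2Kx$, where $g$ is the vector given by $(H_2)$ at $(x_0,x)$. $\square$

In the examples for $p>s$, the consumers' types and the qualities have dimension $p+q$. We do not know the worst-case order in general when these dimensions are required to be smaller.

# Appendix

## Proof of Lemma 3

Let $\{t_i,t_i'\}$ be the pairs of $\tau_0$, and put $U(\varepsilon)=\sum_i\varepsilon_i(v_{t_i}-v_{t_i'})$. We start from $\varepsilon=0$ and move to a point of $\{\pm1\}^n$ in stages.

Suppose that $\varepsilon$ has $r\ge8$ fractional coordinates. Put $k=\lfloor r/8\rfloor$ and let $V$ attain $\delta(k)$. For $\eta$ supported on the fractional coordinates, let $A\eta$ be the projection of $U(\eta)$ on $V^\perp$. The squared Hilbert–Schmidt norm of $A$ is at most $4r\delta(k)$. Hence, if $\eta$ is orthogonal to the first $k$ right singular vectors of $A$,
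$$\|A\eta\|^2\le\frac{4r\delta(k)}{k+1}|\eta|^2\le32\,\delta(k)|\eta|^2 .$$
Require also that $U(\eta)$ be orthogonal to $V$ and to $U(\varepsilon)$. Altogether these are at most $2k+1\le r/2$ homogeneous equations. By passing to a vertex, we find a solution for which $\varepsilon+\eta$ lies in the cube and has at most $r/2$ fractional coordinates. Since $|\eta|^2\le4r\le64k$ and $\delta$ is nonincreasing,
$$\|U(\varepsilon+\eta)\|^2-\|U(\varepsilon)\|^2=\|A\eta\|^2\le Ck\delta(k)\le C\sum_{k/2<i\le k}\delta(i).$$
The next value of $k$ is at most $k/2$, so the ranges of $i$ for different stages are disjoint. When fewer than eight fractional coordinates remain, round them arbitrarily. This changes $U$ by a vector of norm at most $C\sqrt{\delta(0)}$. $\square$

## Proof of Proposition 2

A small perturbation makes $m$ injective and changes each $W(\chi,m)$ by at most $1$. We therefore identify $T$ with a subset of $[0,1)^2$. All squares below are half-open dyadic subsquares of $[0,1)^2$. We write $\ell(Q)$ for the side, $|Q|$ for the area, and $Q^h$ for the $h$-th ancestor of $Q$ when it exists, with $Q^0=Q$.

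**Step 1: squares.** A square is *occupied* if it meets $T$. It is *branching* if at least two of its children are occupied, and *full* if all four are. It is *porous* if it is occupied and not full. Let $\mathcal F$ be the finite family of porous squares that are either the unit square or a child of a branching square.

Every porous square has an empty child, and empty squares with occupied parents are disjoint. Hence
$$\sum_{P\in\mathcal F}|P|\le4.\tag{9}$$

Choose a preferred occupied child in every occupied square. From a branching square $B$, pass to an occupied child that is not preferred, and then follow preferred children down to a point of $T$. This point determines $B$, as the last square at which its chain avoids the preferred child. For $P\in\mathcal F$, let $t_P$ be the point obtained from the parent of $P$; for the unit square take any point of $T$. The map $P\mapsto t_P$ is at most five-to-one, and $t_P$ lies within $C\ell(P)$ of every point of $P$.

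If $Q\cap T$ has at least two points, let $\mathcal S(Q)$ be its partition by the children of the smallest square containing it. If it is a single point, let $\mathcal S(Q)=\{Q\cap T\}$. Put
$$\beta(Q)=\sum_{S\in\mathcal S(Q)}|\chi(S)| .$$
For a given $\chi$, this number depends only on $Q\cap T$. It bounds the sum of $|\chi(Q'\cap T)|$ over the children $Q'$ of $Q$.

**Step 2: the vectors.** Let $a(Q,h)$ be the total area of the squares $P\in\mathcal F$ with $P^h=Q$. Our Hilbert space has one coordinate for each triple $(Q,h,S)$ with $a(Q,h)>0$ and $S\in\mathcal S(Q)$. Define
$$v_t(Q,h,S)=\big(2^{-h}a(Q,h)\big)^{1/2}\,\mathbf 1_{t\in S}.$$
Since $\mathcal S(Q)$ has at most four parts,
$$\sum_{P\in\mathcal F}\sum_h2^{-h}|P|\,\beta(P^h)^2\le4\Big\|\sum_t\chi(t)v_t\Big\|^2.\tag{10}$$

Give the coordinate $(Q,h,S)$ the weight $2^{-h/2}a(Q,h)$. By (9), the sum of all weights is at most $C$.

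Fix $t$, $h$ and $\theta>0$, and consider the squares $Q\ni t$ with $0<a(Q,h)\le\theta$. They satisfy $4^{-h}|Q|\le a(Q,h)\le|Q|$. Those with $|Q|\le\theta$ have total area at most $2\theta$. The others have $\theta<|Q|\le4^h\theta$, so there are at most $h$ of them. The sum of $a(Q,h)$ over all these squares is thus at most $(h+2)\theta$.

Taking $\theta=2^{h/2}\omega$, we see that the coordinates of weight at most $\omega$ contribute at most
$$\sum_h2^{-h/2}(h+2)\,\omega\le C\omega$$
to $\|v_t\|^2$. Let $V$ be spanned by the $k$ coordinates of largest weight. Then $\delta(k)$ is at most $C$ times the $(k+1)$-st largest weight. Hence $\sum_k\delta(k)\le C$.

**Step 3: a test function.** Write $W=W(\chi,m)$. The pairs $(t,t')$ of an optimal bijection, with $\chi(t)=1$, form a cyclically monotone set. So there is a finite convex function $u$ on $\mathbb R^2$ with $t'\in\partial u(t)$ for every pair [22]. Its Moreau envelope
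$$u_1(y)=\min_x\{u(x)+|y-x|^2/2\}$$
is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla u_1(t+t')=t'$.

Put $\psi(y)=|y|^2-u_1(2y)$. Its Hessian lies between $-2\,\mathrm{Id}$ and $2\,\mathrm{Id}$, and its gradient at $(t+t')/2$ is $t-t'$. Expanding around this midpoint gives $\psi(t)-\psi(t')\ge|t-t'|^2/2$, and $|\nabla\psi|\le2|t-t'|$ at both $t$ and $t'$. Therefore
$$W\le2\sum_t\chi(t)\psi(t),\qquad\sum_t|\nabla\psi(t)|^2\le8W .$$
Let $\Gamma_P=\sup_P|\nabla\psi|$. Since $\Gamma_P\le|\nabla\psi(t_P)|+C\ell(P)$, Step 1 gives
$$\sum_{P\in\mathcal F}\Gamma_P^2\le C(1+W).\tag{11}$$

**Step 4: summation over scales.** Let $\psi_Q$ be the mean of $\psi$ on $Q$. For a child $Q'$ of $Q$, the Poincaré inequality gives
$$|\psi_{Q'}-\psi_Q|\le\frac C{\ell(Q)}\int_Q|\nabla\psi| .$$
Telescoping along the squares that contain each $t$, and using $\chi(T)=0$, we obtain
$$\sum_t\chi(t)\psi(t)\le C\sum_{Q\text{ occupied}}\frac{\beta(Q)}{\ell(Q)}\int_Q|\nabla\psi| .$$

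If $Q$ is porous, let $P\supset Q$ be the largest square with $P\cap T=Q\cap T$. Then $P\in\mathcal F$ and $\beta(Q)=\beta(P)$. The squares $Q$ that lead to a given $P$ form a chain, so together they contribute at most $2\beta(P)\ell(P)\Gamma_P$.

If $Q$ is full, subdivide it, and keep subdividing the full squares obtained. This ends with a partition of $Q$ into members $P$ of $\mathcal F$. A member with $P^h=Q$ contributes at most $2^{-h}\beta(P^h)\ell(P)\Gamma_P$.

By the Cauchy–Schwarz inequality, (10) and (11),
$$W\le C\sum_{P\in\mathcal F}\sum_h2^{-h}\beta(P^h)\,\ell(P)\,\Gamma_P\le C(1+W)^{1/2}\Big\|\sum_t\chi(t)v_t\Big\| .$$
This implies the stated bound. $\square$

## Proof of Lemma 4

For $s=1$, take the boundary of a square of side $5^k$.

For $s=2$, call a *ring* a cyclic sequence of distinct cubes of a cubic grid in which consecutive cubes share a face. Start with the ring of four cubes forming a $2\times2\times1$ block. To refine a ring, cut each cube into $5^3$ subcubes and replace it by a chain of $25$ distinct subcubes. The chain starts at the centre of the face shared with the preceding cube and ends at the centre of the face shared with the next one. Its other $23$ members lie in the inner $3\times3\times3$ block.

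Such chains exist. Index the subcubes by $\{-2,\dots,2\}^3$. By symmetry, the first is $(-2,0,0)$ and the last is $(2,0,0)$ or $(0,2,0)$. In both cases, cover the nine inner cells with first coordinate $-1$ by a spiral from $(-1,0,0)$ to $(-1,-1,-1)$, and continue with $(0,-1,-1)$, $(0,-1,0)$, $(0,-1,1)$. Then:

- to reach $(2,0,0)$, visit $(0,0,1)$ and $(0,1,1)$, and cover the nine inner cells with first coordinate $1$ by a spiral from $(1,1,1)$ to $(1,0,0)$;
- to reach $(0,2,0)$, cover those nine cells by a spiral from $(1,-1,1)$ to $(1,0,0)$, and visit $(0,0,0)$ and $(0,1,0)$.

Refine $k$ times, rescale so that the final cubes have side $1$, and let the $y_i$ be their centres, translated into $\mathbb Z^3$. There are $L=4\cdot25^k$ of them, and their diameter is at most $C5^k$.

The lower bound is clear when $\operatorname{dist}(i,i')<50$. Otherwise choose $h$ with $2\cdot25^h\le\operatorname{dist}(i,i')<2\cdot25^{h+1}$, so that $1\le h\le k$. Each cube of side $5^h$ in the construction contains $25^h$ consecutive points. The cubes $Q\ni y_i$ and $Q'\ni y_{i'}$ of that side are therefore distinct and not consecutive. Every subcube of the chain in $Q$ is at distance at least $5^{h-1}$ from all grid cubes other than $Q$ and its two neighbours in the ring. Hence
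$$|y_i-y_{i'}|^2\ge25^{h-1}\ge\operatorname{dist}(i,i')/1250 .\qquad\square$$

## Proof of Lemma 5

Put $A=\sum_j\mathbb E|P_j|$. Extend $\chi$ to shorter words by $\chi(v)=\sum_a\chi(v,a)$, where $(v,a)$ is $v$ followed by the letter $a$. All values remain odd.

Put $P_j^-(t)=P_j(t)-\chi(t)$. This is either zero or the value of $P_j$ at the preceding word, so $\mathbb E|P_j^-|\le\mathbb E|P_j|$.

Let $t$ be uniformly distributed, and let $v_i$ be its prefix of length $i$. The letter $a+1$ precedes $a$ in one of our three orders, and $a-1$ precedes $a$ in two of them. Therefore
$$\sum_jP_j^-(t)=\sum_{i=1}^k\big(\chi(v_{i-1},t_i+1)+2\chi(v_{i-1},t_i-1)\big).$$
Put $\eta_i=\chi(v_{i-1},t_i-1)-\chi(v_{i-1},t_i+1)$ and $Y=\sum_i\eta_i$. Twice the $i$-th summand above equals $3(\chi(v_{i-1})-\chi(v_i))+\eta_i$, so
$$\sum_j(P_j+P_j^-)=3\chi(v_0)+Y .$$
The $\eta_i$ are martingale differences, as in [11]. Taking means gives $3|\chi(v_0)|\le2A$, and then $\mathbb E|Y|\le4A$. If $|\chi(v_0)|>k$ we are done, so assume that $|\chi(v_0)|\le k$.

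Let $\sigma_i$ be the largest difference between two of the three numbers $\chi(v_{i-1},a)$. It depends only on $v_{i-1}$, and $|\eta_i|=\sigma_i$ with conditional probability at least $1/3$. Also
$$|\chi(v_i)|\le\tfrac13|\chi(v_{i-1})|+\sigma_i .$$
Summing, and using $|\chi(v_i)|\ge1$, we get $\sum_i\sigma_i\ge k/3$ for every $t$.

Define inductively $\sigma_i'=\min\{\sigma_i,\ k/3-\sum_{l<i}\sigma_l'\}$. Then $\sigma_i'$ depends only on $v_{i-1}$, and $\sum_i\sigma_i'=k/3$. The variable $\sum_i\sigma_i'\mathbf 1_{|\eta_i|=\sigma_i}$ is at most $k/3$ and has mean at least $k/9$. So it exceeds $k/18$ with probability at least $1/6$. On this event, the Cauchy–Schwarz inequality gives $(\sum_i\eta_i^2)^{1/2}>\sqrt k/18$.

Burkholder's weak-type inequality [4] states that, for a finite sum $Y$ of martingale differences $\eta_i$ and every $\theta>0$,
$$\theta\ \mathbb P\Big(\big(\textstyle\sum_i\eta_i^2\big)^{1/2}>\theta\Big)\le3\,\mathbb E|Y| .$$
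With $\theta=\sqrt k/18$ we obtain $\sqrt k/108\le12A$. $\square$
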